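# None or Nearly Linear: On the Chain-of-Thought Needed to Approximate Regular Language Models in AC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model (LM) with chain-of-thought (CoT) reasoning can generate from any probabilistic finite-state automaton by writing down a sampled state after every symbol. We determine, up to polylogarithmic factors, how much of this CoT is needed. Our target is an arbitrary fixed regular LM conditioned on length $n$. Our generators are non-uniform $\mathsf{AC}^0$ circuits followed by an output layer that reads $O(\log n)$ bits, a class that contains constant-precision transformers. Their CoT is sampled, freely interleaved with the output, and then deleted. For every regular LM, we construct a generator *without* CoT whose KL divergence from the target, over the whole string, is bounded by a constant. No generator with $n/\mathrm{polylog}(n)$ CoT tokens improves on it by more than $o(1)$, where the exponent of the logarithm depends on that generator's depth. In contrast, $O(n/\log n)$ tokens reduce the divergence to zero. Hence every regular LM needs, for vanishing error, either no CoT or a nearly linear one at infinitely many lengths. For ergodic automata, a rank-one condition decides which. The results rest on no complexity-theoretic conjecture.

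## 1 Introduction

Most theoretical accounts of **chain-of-thought** (CoT) reasoning concern decision problems (Merrill and Sabharwal, 2024; Li et al., 2024). Nowak et al. (2024) instead ask which *distributions* a language model (LM) can represent when it samples a CoT that is afterwards erased. Their basic construction lets a constant-precision network simulate any probabilistic finite-state automaton (PFSA) by annotating each output symbol with a sampled state. They attribute the gain to non-determinism, since the CoT records which of several paths the automaton took.

That construction spends $n$ CoT tokens on $n$ symbols. It does not tell us whether a transformer needs these tokens, or what a shorter CoT would achieve. One might expect a gradual trade-off in which each additional token buys some accuracy.

Lower bounds for recognition do not settle the matter, because generation can be much easier. If $z_1,\dots,z_{n-1}$ are hidden random bits and $z_0=z_n=0$, then the bits $z_{t-1}\oplus z_t$ form a uniform string of even parity, although no long parity was ever computed. Moreover, the probability of a string is a sum, over exponentially many CoTs, of products of at least $n$ factors. Circuit lower bounds for one forward pass do not apply to such a quantity.

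We show that, for regular LMs, short CoTs buy nothing. We fix a regular LM, condition it on length $n$, and call the result $p_n$. We consider *shallow* LMs, whose next-token distribution is determined by $O(\log n)$ bits computed in non-uniform $\mathsf{AC}^0$. Our main result, Theorem 4.2, constructs a shallow LM $Q^*$ without CoT that is asymptotically optimal among all shallow LMs with a short CoT (Table 1). The automaton may be non-deterministic, reducible or periodic.

| Expected number of CoT tokens | KL divergence from $p_n$ over the whole string |
|---|---|
| $0$ | $\mathrm{KL}(p_n\Vert Q^*_n)=O(1)$ is achieved |
| at most $n/\log^{A(d)}n$, at depth $d$ | at least $\mathrm{KL}(p_n\Vert Q^*_n)-o(1)$ |
| $\lceil n/\log n\rceil$ | $0$ is achieved |

*Table 1: What a shallow LM gains from CoT on a fixed regular LM.*

It follows that each regular LM needs either no CoT or a nearly linear one (Corollary 4.3). For ergodic automata, Theorem 4.4 gives an algebraic criterion for the two cases. Non-determinism is not what separates them. Some deterministic two-state automata need a nearly linear CoT, while automata with strictly positive transition weights need none.

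## 2 Preliminaries

Logarithms are natural. For measures, $\|\cdot\|$ is the $\ell^1$ norm and $\mathrm{TV}(p,q)=\frac12\|p-q\|$. We write $x^+=\max(x,0)$. The two largest singular values of a matrix are $\mathrm{sv}_1$ and $\mathrm{sv}_2$, with $\mathrm{sv}_2=0$ in dimension one.

### 2.1 Regular Language Models

A PFSA with $m$ states over an alphabet $\Sigma$ consists of a non-negative row vector $\alpha$, non-negative $m\times m$ matrices $M_a$ for $a\in\Sigma$, and a non-negative column vector $\beta$. It defines the **regular LM**
$$p(w)=\alpha M_w\beta,\qquad M_w=M_{w_1}\cdots M_{w_{|w|}}.$$

Any distribution over $\Sigma^*$ is close to one of finite support, so we measure approximation one length at a time. Let
$$p_n(w)=p(w)/p(\Sigma^n),\qquad w\in\Sigma^n.$$
Throughout, $n$ ranges over the lengths with $p(\Sigma^n)>0$, of which we assume there are infinitely many. After this conditioning, it does not matter whether the weights are normalized.

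A PFSA is **ergodic** if its graph of positive transitions is strongly connected and its cycle lengths have greatest common divisor one.

### 2.2 Transformer Language Models and Numerical Precision

Our generators use a vocabulary $\Sigma\cup\Gamma$, where $\Gamma$ is a disjoint set of **CoT tokens**. A CoT token carries either nothing or one fixed symbol of $\Sigma$. The output is obtained by replacing each CoT token by what it carries. This is the projection used in the main constructions of Nowak et al. (2024).

**Definition 2.1.** A **shallow LM** of depth $d$ is a family of autoregressive generators, one for each $n$, with $|\Gamma|=n^{O(1)}$. For each context length $t<2n$, a circuit maps the context to $O(\log n)$ bits. The circuit has size $n^{O(1)}$ and $d$ layers of unbounded fan-in AND and OR gates, with free negations. The next-token distribution is an arbitrary function of $n$, $t$ and these bits. Generation stops at the $n$-th output symbol.

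We write $Q_n$ for the distribution of the output. The **CoT length** is the expected number of CoT tokens. A shallow LM is **CoT-free** if $\Gamma$ is empty.

Two standard kinds of transformer LM over a fixed vocabulary are shallow. The first has constant depth and polynomial width, and rounds every operation to constant precision (Li et al., 2024, Thm. 3.1). The second uses unique hard attention with a constant number of layers and heads, at any precision (Hao et al., 2022).

Conversely, a transformer of constant depth and polynomial width can evaluate the circuits of Definition 2.1. One hard-attention head per position copies the context to the last position, and feed-forward layers evaluate the gates.

## 3 CoT Reasoning and Masked Spans

Our lower bound rests on a property of short CoTs that does not involve automata.

Let $1\le k=O(\log n)$. A distribution $G$ on $\Sigma^n$ has **order $k$** if $G(w_t\mid w_{<t})$ depends on the past only through $t$ and the previous $k$ symbols. The **spans** are the intervals of positions $((2i-1)k,\,2ik]$ for $1\le i\le N=\lfloor n/2k\rfloor$. A random **mask** $I$ contains each span independently with probability $(\log^3 n)/n$.

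Write $w_I$ for the masked symbols and $w_{-I}$ for the others. For $G$ of full support and any measure $Q$ on $\Sigma^n$, define
$$(QT_I)(w)=Q(w_{-I})\,G(w_I\mid w_{-I}).$$
Thus $T_I$ erases the masked spans and lets $G$ fill them in.

**Theorem 3.1.** *For every $d$ there is a constant $A(d)$ with the following property. Let $G$ have order $k=O(\log n)$ and full support. Let $Q$ be a shallow LM of depth $d$, and let*
$$\mathcal D=\{w: Q_n(w)\le e^{\log^3 n}G(w)\}.$$
*At every $n$ at which the CoT length of $Q$ is at most $n/\log^{A(d)}n$,*
$$\mathbb E_I\sum_{w\in\mathcal D}\big(Q_n(w)-(Q_nT_I)(w)\big)^+=O(1/\log n).$$

In words, on $\mathcal D$ the model predicts masked spans no better than $G$, which sees only their immediate neighborhood.

*Proof intuition.* On $\mathcal D$, there are typically few steps at which the model exceeds the prediction of $G$ appreciably. We guess the CoT and these steps. The remaining product of probabilities can then be simulated by coin flips. This writes $Q_n$, up to a small remainder on $\mathcal D$, as a combination of restrictions of $G$ to $\mathsf{AC}^0$ sets. The coefficients sum to $e^{n/\mathrm{polylog}(n)}$. Fourier concentration shows that such sets are stable under $T_I$, with an error small enough to pay for the coefficients. See App. D for the full proof.

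## 4 CoT and Representational Capacity

### 4.1 Long CoTs

We first record that the construction of Nowak et al. (2024) can be thinned by a logarithmic factor.

**Proposition 4.1.** *For every regular LM $p$, there is a shallow LM with $Q_n=p_n$ and CoT length at most $\lceil n/\log n\rceil$ for $n\ge2$.*

*Proof.* Under $p_n$, the states and symbols form a time-inhomogeneous Markov chain. Emit the state as a CoT token before each block of $\lceil\log n\rceil$ symbols. By the Markov property, the law of the next token depends only on the position, the last CoT token and the symbols after it. These are $O(\log n)$ bits at fixed positions. ∎

### 4.2 Short CoTs

**Theorem 4.2.** *For every regular LM $p$, there is a CoT-free shallow LM $Q^*$ with $\mathrm{KL}(p_n\Vert Q_n^*)=O(1)$ and the following property. Let $Q$ be any shallow LM of depth $d$. At the lengths $n$ at which its CoT length is at most $n/\log^{A(d)}n$,*
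$$\mathrm{KL}(p_n\Vert Q^*_n)\le \mathrm{KL}(p_n\Vert Q_n)+o(1),$$
$$\mathrm{TV}(p_n,Q_n^*)\le 2\,\mathrm{TV}(p_n,Q_n)+o(1).$$

The divergences concern whole strings and are not divided by $n$. The $o(1)$ terms depend on $p$ and on the size bounds of $Q$.

*Proof intuition.* A path of the automaton passes through boundedly many strongly connected components. Away from the times at which it enters or leaves one, a single model $G$ of order $O(\log n)$ predicts its output accurately. Patching $G$ near these times, and mixing over the times, gives a distribution $\bar p_n$. A shallow LM can generate $\bar p_n$ without CoT by estimating the posterior probability of being inside a patch.

The distribution $\bar p_n$ may differ from $p_n$, because the automaton can carry information from one end of a component to the other without revealing it. Masking one span destroys that information, so $p_nT_I\approx\bar p_n$. By Theorem 3.1, a model with a short CoT cannot capture what masking destroys. See App. E for the full proof.

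**Corollary 4.3.** *Every regular LM satisfies exactly one of the following.*

1. *Some CoT-free shallow LM has $\mathrm{KL}(p_n\Vert Q_n)\to0$.*
2. *There are $\varepsilon>0$ and an infinite set $\mathcal N$ of lengths with the following property. For every shallow LM of depth $d$ and all large $n\in\mathcal N$, either $\mathrm{TV}(p_n,Q_n)\ge\varepsilon$ or the CoT length exceeds $n/\log^{A(d)}n$.*

*Proof.* See App. E.4.

In the first case we say that $p$ **needs no CoT**.

### 4.3 Which Regular LMs Need CoT

For a string $w$, let $H(w)$ be the matrix with entries $p(xwy)$, where $x$ and $y$ range over the strings of length less than $m$.

**Theorem 4.4.** *The LM of an ergodic PFSA needs no CoT if and only if*
$$\inf_{w:\,H(w)\ne0}\ \frac{\mathrm{sv}_2(H(w))}{\mathrm{sv}_1(H(w))}=0.$$

*Proof.* See App. E.5.

The condition asks for strings that make their left and right contexts nearly independent. We give three consequences.

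**Positive automata.** Suppose some $M_z$ is entrywise positive. By Perron's theorem, suitable multiples of $H(z^j)$ converge to a matrix of rank one. Such an LM needs no CoT, whether or not it has a deterministic PFSA.

**Regular languages.** Suppose the trim minimal deterministic automaton of a language is ergodic, and let $p_n$ be uniform on its strings of length $n$. The non-zero rows of $H(w)$ are 0/1 vectors that identify the states in which $w$ can end. Only finitely many matrices $H(w)$ occur. So this LM needs no CoT exactly when the automaton has a synchronizing word, that is, a word that can end in exactly one state.

**Group products.** Let $\Sigma$ be a non-trivial finite group, and let $p_n$ be uniform on the strings whose product is the identity. Here $Q^*_n$ is within $o(1)$ of the uniform distribution, by Eq. (7) in App. E.5. Every shallow LM with a short CoT therefore has divergence at least $\log|\Sigma|-o(1)$, which is the cost of ignoring the constraint. Adding a symbol that resets the product makes the automaton synchronizing, and then no CoT is needed. This holds even for $S_5$, where recognition remains $\mathsf{NC}^1$-complete (Barrington, 1989).

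## 5 Conclusion

For shallow LMs and a fixed regular target, CoT is worth a bounded number of nats per string. None of this gain is available, asymptotically, until the CoT is within a polylogarithmic factor of the output length. With $O(n/\log n)$ tokens, all of it is.

## Limitations

Our results are asymptotic for a fixed automaton, and the constants can be large when it mixes slowly. The generators are non-uniform, know $n$, and may have polynomial width. We say nothing about learning them. Needing no CoT means vanishing error and does not imply exact equivalence.

The lower bound does not cover logarithmic precision or unrounded averaging attention, which allow a transformer to count. It also assumes that the CoT is simply deleted. A general finite-state transducer, which the definition of Nowak et al. (2024) permits, could enforce a parity constraint by itself.

A polylogarithmic gap remains between our upper and lower bounds. Theorem 4.2 and Corollary 4.3 hold for all PFSAs, but we prove the algebraic criterion only for ergodic ones.

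## Ethics Statement

This work is mathematical and uses no data or human subjects.

## A Discussion

A PFSA can hold two kinds of hidden information. Information that keeps influencing the output can be recovered from a short window, so a shallow LM need not write it down. Information that is updated silently and tested much later cannot be recovered in this way. The second kind is what can force a long CoT.

The results also bear on evaluation. Since $\mathrm{KL}(p_n\Vert Q_n^*)=O(1)$, CoT improves per-token cross-entropy on a fixed regular target by only $O(1/n)$. Yet for group products over $S_5$, the optimal CoT-free model produces a valid string with probability about $1/120$. Per-token perplexity can therefore miss a large effect of CoT.

## B Related Work

**CoT and recognition.** The closest earlier lower bounds are those of Amiri et al. (2025). They show that unique-hard-attention transformers need a linear CoT to recognize regular languages outside $\mathsf{AC}^0$. Barceló et al. (2025) characterize CoT length for one-layer hard-attention decoders. Liu et al. (2023) and Petty et al. (2026) study state tracking without CoT through the algebra of the automaton. These results concern worst-case computation on a given input. We bound the error of a generator whose CoT is sampled and marginalized out. The reset example of §4.3 shows that the two questions have different answers.

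**Distributions and sampling.** Nowak et al. (2024) introduced the setting and proved the linear upper bound. Yang et al. (2025) study distributions represented exactly by transformers without CoT. Feng and Meng (2026) compare the memory needed for prediction and for generation. Viola (2012) and Lovett and Viola (2012) prove lower bounds for circuits that sample a whole string in one pass, the latter through noise sensitivity. The parity sampler of §1 is a standard example from that literature.

**Hidden Markov models.** Travers (2014) proves exponential convergence of finite-window entropy estimates under a path-merging condition. Sharan et al. (2018) give a general bound on average prediction error. We use an exponential estimate, Lemma E.2, as a tool. Its proof combines the martingale argument of Blackwell and Dubins (1962) with the exterior-square argument of Benoist et al. (2019). The condition in Theorem 4.4 resembles the rank-one condition of Kochman and Reeds (2006) for filters. Its failure is analogous to the dark subspaces studied by Benoist et al. (2024).

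## C Additional Preliminaries

Any Boolean function of $O(\log n)$ bits has a circuit of depth two and polynomial size. We call this **table lookup**. We also use two published results.

**Fact C.1** (Tal, 2017, sharpening Linial et al., 1993, and Håstad, 2014). *If $\chi:\{0,1\}^N\to\{0,1\}$ has a circuit of depth $d$ and size $S$, then its Fourier coefficients satisfy*
$$\sum_{|U|\ge\Delta}\hat\chi(U)^2\le 2\cdot 2^{-\Delta/O(\log S)^{d-1}}.$$

**Fact C.2** (Stockmeyer, 1983; Ajtai and Ben-Or, 1984; Ajtai, 1993). *For every constant $c$, circuits of constant depth and polynomial size can estimate the number of ones among $n^{O(1)}$ bits within a factor $1\pm\log^{-c}n$.*

Below, $n$ is sufficiently large, and $C$ denotes a constant that may change from line to line.

## D Proofs: Masked Spans

Put $d_1=d+7$ and $A(d)=3d_1+7$.

**Lemma D.1.** *If $F\subseteq\Sigma^n$ is recognized by a circuit of depth $d+3$ and polynomial size, then*
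$$\mathbb E_I\big\|(G1_F)T_I-G1_F\big\|\le \frac{4\,G(F)}{\log n}+e^{-n/\log^{d_1}n}.$$

*Proof.* Draw $w\sim G$, and obtain $w'$ by resampling $w_I$ from $G(\cdot\mid w_{-I})$. Then
$$((G1_F)T_I)(w)=G(w)\Pr(w'\in F\mid w).$$
So the norm in the lemma is at most $\Pr(1_F(w)\ne1_F(w'))$.

No factor $G(w_t\mid w_{<t})$ involves two spans. Hence the spans are independent given the symbols outside all spans. Draw those symbols, and then draw two independent candidates for each span. For $z\in\{0,1\}^N$, let $w^z$ use candidate $z_i$ in span $i$. If $z$ is uniform, then $(w^z,w^{z\oplus I})$ has the law of $(w,w')$.

For fixed candidates, $\chi(z)=1_F(w^z)$ has a circuit of depth $d+3$ and polynomial size. Parseval's identity gives
$$\Pr_z\big(\chi(z)\ne\chi(z\oplus I)\big)=4\sum_{|U\cap I|\text{ odd}}\hat\chi(U)^2 .$$
Let $\Delta=n/\log^4n$. A set $U$ with $|U|<\Delta$ meets $I$ with probability at most $1/\log n$. Such sets contribute at most $4\,\mathbb E_z\chi/\log n$ in expectation over $I$. By Fact C.1, the other sets contribute at most $8\cdot2^{-n/O(\log n)^{d+6}}$. Averaging over the symbols and candidates proves the lemma. ∎

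**Proof of Theorem 3.1.** Set
$$\theta=\log^{-(d_1+1)}n,\qquad b=\lfloor n/\log^{d_1+2}n\rfloor,\qquad s=\lfloor n/\log^{3d_1+6}n\rfloor .$$

**Patterns.** By Markov's inequality, more than $s$ CoT tokens occur with probability at most $1/\log n$. A **pattern** $c$ lists the positions and values of the CoT tokens in a token sequence with $n$ output symbols and at most $s$ CoT tokens. There are $e^{O(s\log n)}$ patterns.

A pattern $c$ and an output $w$ determine the token sequence. Its probability is
$$Q(c,w)=\prod_{t=1}^n r_t\prod_i h_i .$$
Here $h_i$ is the conditional probability of the $i$-th CoT token, and $r_t$ is that of the ordinary token $w_t$. If the $t$-th output symbol is carried by a CoT token, $r_t$ is instead the indicator that $w_t$ equals that symbol. In both cases $r_t$ depends only on $c$ and $w_{\le t}$, and $\sum_{w_t}r_t\le1$.

Let $g_t=G(w_t\mid w_{<t})$ and $R_t=r_t/g_t$. Let $j_t$ be the least integer $j\ge0$ with $R_t\le(1+\theta)2^j$, and put $J(c,w)=\sum_tj_t$.

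**Large ratios are rare on $\mathcal D$.** We claim that
$$\sqrt{R_t}\;e^{\theta^2j_t/100}\le(1+R_t)/2 .$$
For $j_t=0$ this is the AM–GM inequality. Otherwise $x=\log R_t\ge\theta/2$, and $j_t\le1+x/\log2\le4x/\theta$. Convexity of $\log\cosh$ then gives
$$\log\frac{1+R_t}{2\sqrt{R_t}}=\log\cosh\frac x2\ge\frac{2x}{\theta}\log\cosh\frac\theta4\ge\frac{x\theta}{24}\ge\frac{\theta^2j_t}{96}.$$

The claim implies $\sum_{w_t}\sqrt{r_tg_t}\,e^{\theta^2j_t/100}\le1$. Summing over $w_n,\dots,w_1$ in turn, and using $h_i\le1$, we get
$$\sum_w\sqrt{Q(c,w)G(w)}\;e^{\theta^2J(c,w)/100}\le1 .$$
On $\mathcal D$ we have $Q(c,w)\le e^{\log^3n}\sqrt{Q(c,w)G(w)}$. So the pairs $(c,w)$ with $w\in\mathcal D$ and $J(c,w)>b$ have total probability at most
$$\exp\big(O(s\log n)+\log^3n-\theta^2b/100\big)=n^{-\omega(1)} .$$

Define $Q^\flat(w)=\sum_{c:\,J(c,w)\le b}Q(c,w)$. Then $Q^\flat\le Q_n$, and $(Q_n-Q^\flat)(\mathcal D)=O(1/\log n)$.

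**Decomposition into circuits.** Take a pattern $c$, a vector $\mathbf j\in\mathbb N^n$ with sum $|\mathbf j|\le b$, and a vector $u\in[0,1]^{n+s}$. Let $F_{c,\mathbf j,u}$ be the set of $w$ such that, for all $t$ and $i$,
$$j_t=\mathbf j_t,\qquad u_t<\frac{R_t}{(1+\theta)2^{\mathbf j_t}},\qquad u_{n+i}<h_i .$$
Since $c$ is fixed, each condition depends on the $O(\log n)$ outputs of one circuit of the LM and on $k+1$ symbols of $w$. By table lookup, $F_{c,\mathbf j,u}$ has a circuit of depth $d+3$ and polynomial size.

Integrating over $u$ gives
$$Q^\flat=\sum_{c,\mathbf j}(1+\theta)^n2^{|\mathbf j|}\int G\,1_{F_{c,\mathbf j,u}}\,du .$$
The coefficients sum to at most
$$e^{O(s\log n)}(n+1)^b\,2^b(1+\theta)^n=e^{O(n/\log^{d_1+1}n)}.$$
Apply Lemma D.1 to each term. Since $Q^\flat$ has mass at most one,
$$\mathbb E_I\|Q^\flat T_I-Q^\flat\|\le 4/\log n+n^{-\omega(1)} .$$

Finally, $Q_nT_I\ge Q^\flat T_I$, so
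$$(Q_n-Q_nT_I)^+\le(Q_n-Q^\flat)+|Q^\flat-Q^\flat T_I|.$$
Summing over $\mathcal D$ and averaging over $I$ finishes the proof. ∎

## E Proofs: Regular Language Models

### E.1 Components and Skeletons

A **component** is a strongly connected component of the graph of positive transitions. Suppose a component contains a transition. The restriction of $\sum_aM_a$ to it has a Perron eigenvalue $\rho>0$ and a positive right eigenvector $h$. The weights
$$M_a(q,q')\,h(q')/(\rho\, h(q))$$
define a Markov chain on the component that emits one symbol per step and never stops. This rescaling multiplies all paths with the same endpoints and length by the same factor. Let $P_q$ be the law of the infinite output when the chain starts at $q$.

A **regime** is a two-sided version $(X_t,Y_t)_{t\in\mathbb Z}$ of such a chain, in which each $X_t$ has the stationary law conditioned on a cyclic class. The symbol $Y_t$ is emitted between $X_{t-1}$ and $X_t$. There are finitely many regimes, and the non-zero probabilities $\Pr(X_t=q)$ are bounded below.

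The convergence theorem for finite Markov chains gives $C$ and $\lambda<1$ such that
$$|\Pr(F\cap F')-\Pr(F)\Pr(F')|\le C\lambda^j\Pr(F)\Pr(F')\tag{1}$$
whenever $F$ depends on the process up to time $t$, and $F'$ depends on $X_{t+j}$ and the process after it.

A path of length $n$ visits at most $m$ components. Its **skeleton** $\sigma$ records the states and times at which it enters and leaves each of them, together with the symbols on the connecting transitions. There are $O(n^m)$ skeletons. The positions generated inside one component form a **segment**.

Conditioning on the skeleton gives
$$p_n=\sum_\sigma\omega_\sigma B_\sigma ,$$
where $\omega_\sigma>0$ is the probability of $\sigma$. Under $B_\sigma$ the segments are independent. A non-empty segment $(t_0,t_1]$ with end states $q,q'$ is distributed as the output of a regime conditioned on $X_{t_0}=q$ and $X_{t_1}=q'$.

**Lemma E.1.** *If $k\to\infty$ with $n$, then the $\omega$-probability that some segment has length in $(k,\,n/\log n)$ is $o(1)$.*

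*Proof.* Let $\varpi$ be a common multiple of the periods of the components. There is a constant $\ell_0$ such that, for $\ell\ge\ell_0$, the paths of length $\ell$ between two given states of a component have total weight $0$ or $\Theta(\rho^\ell)$. Which case holds depends only on $\ell\bmod\varpi$.

Condition on all data of the skeleton except the times. Also condition on which segments are shorter than $\ell_0$, on their lengths, and on the residues of the other lengths. There are finitely many such conditions.

The other lengths have the form $\varpi z_i+O(1)$, for integers $z_i\ge0$ with a fixed sum $Z=\Theta(n)$. Up to constant factors, their probability is proportional to $\prod_i(\rho_i/\rho_{\max})^{\varpi z_i}$, where $\rho_{\max}=\max_i\rho_i$. If $j$ of the $\rho_i$ equal $\rho_{\max}$, the normalizing sum is $\Theta(Z^{j-1})$.

Hence each $z_i$ with $\rho_i<\rho_{\max}$ has a geometric tail, uniformly in $n$. If $j=1$, the remaining $z_i$ exceeds $Z/2$ with probability $1-o(1)$. If $j\ge2$, each remaining $z_i$ takes any given value with probability $O(1/Z)$. The lemma follows in both cases. ∎

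Let $P=\sum_qP_q$, summed over the states of all components that contain a transition. For a measure $\xi$ on infinite strings, let $\xi(u)$ be the mass of the strings that begin with $u$. Define $g_0(a\mid u)=P(ua)/P(u)$, or the uniform distribution if $P(u)=0$.

**Lemma E.2.** *There are $C$ and $\lambda<1$ such that every mixture $\xi$ of the $P_q$ satisfies*
$$\sum_{u\in\Sigma^j}\sum_{a\in\Sigma}|\xi(ua)-\xi(u)g_0(a\mid u)|\le C\lambda^j .$$

*Proof.* Let $W$ be the finite-dimensional span of the $P_q$. The maps $S_u:\xi\mapsto\xi(u\,\cdot)$ send $W$ to itself, and $\sum_{|u|=j}\|S_u\xi\|=\|\xi\|$. Fix an inner product on $W$ and put
$$\Lambda_j=\sum_{|u|=j}\sqrt{\mathrm{sv}_1(S_u)\,\mathrm{sv}_2(S_u)} .$$
The product $\mathrm{sv}_1\mathrm{sv}_2$ is the norm of the exterior square. Hence $\Lambda_{i+j}\le\Lambda_i\Lambda_j$.

Let $S'_u\xi=\xi(u)\,S_uP/P(u)$, with $S'_u=0$ if $P(u)=0$. This map has rank at most one. Each $\xi\in W$ has a bounded density with respect to $P$. The sum $\sum_{|u|=j}\|(S_u-S'_u)\xi\|$ is the $L^1(P)$ distance between that density and its conditional expectation given the first $j$ symbols. It tends to zero by martingale convergence.

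Applying this to a basis of $W$ gives $\sum_{|u|=j}\mathrm{sv}_2(S_u)\to0$. Also $\sum_{|u|=j}\mathrm{sv}_1(S_u)\le C$. By Cauchy–Schwarz, $\Lambda_j\to0$. Submultiplicativity then gives $\Lambda_j\le C\lambda^j$.

Now let $\xi$ be a mixture, so that $0\le\xi\le P$. The quantity $D=\xi(ua)P(u)-\xi(u)P(ua)$ is the determinant of two fixed functionals applied to $S_u\xi$ and $S_uP$. Thus $|D|\le C\,\mathrm{sv}_1(S_u)\mathrm{sv}_2(S_u)$. We also have $|D|\le P(u)^2$, so $|D|/P(u)\le\sqrt{|D|}$. Summing over $a$ and over $u$ with $P(u)>0$ proves the lemma. ∎

Fix $k=\lceil\kappa\log n\rceil$, with $\kappa$ so large that $C\lambda^k\le n^{-5}$ in both Eq. (1) and Lemma E.2. On contexts of length $k$, let
$$g=(1-n^{-5})\,g_0+n^{-5}/|\Sigma| .$$
Let $G$ draw its first $k$ symbols uniformly and then follow $g$. It has order $k$ and full support. From now on, $T_I$ refers to this $G$.

In a regime, the law of the future output given any past output is a mixture of the $P_q$. So Lemma E.2 implies, for every $j\ge k$,
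$$\mathbb E\,\big\|\Pr(Y_t=\cdot\mid Y_{t-j},\dots,Y_{t-1})-g(\cdot\mid Y_{t-k},\dots,Y_{t-1})\big\|\le3n^{-5}.\tag{2}$$

### E.2 The Patched Distribution

Call a segment **long** if its length exceeds $4k$. Write its content as $xvyz$ with $|x|=|y|=|z|=k$, and let $B$ be its law. Define
$$\nu(xvyz)=B(x)\;g(vy\mid x)\;B(z\mid y).$$
Here $g(vy\mid x)$ is the product of the successive predictions of $g$, and $B(z\mid y)$ is uniform if $B(y)=0$.

Let $\nu_\sigma$ be $B_\sigma$ with $B$ replaced by $\nu$ on each long segment, and put
$$\bar p_n=\sum_\sigma\omega_\sigma\nu_\sigma .$$

Let $E_\sigma$ be the set of positions outside the parts $vy$ of long segments. It is a union of $O(1)$ intervals of total length $O(\log n)$. Outside $E_\sigma$, the next-symbol distributions of $\nu_\sigma$ and $G$ agree. Inside $E_\sigma$, those of $\nu_\sigma$ depend on at most $4k$ previous symbols. Since $g\ge n^{-5}/|\Sigma|$,
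$$\bar p_n\le e^{O(\log^2n)}G .\tag{3}$$

Consider a long segment $(t_0,t_1]$ with end states $q,q'$. Let $\mu$ be the unconditioned output law of its regime. For a prefix $l$ and a suffix $r$ of the segment, put
$$\phi(l)=\frac{\Pr(X_{t_0}=q\mid l)}{\Pr(X_{t_0}=q)},\qquad\psi(r)=\frac{\Pr(X_{t_1}=q'\mid r)}{\Pr(X_{t_1}=q')},$$
with value zero on strings of probability zero. As $l$ grows to the right and $r$ grows to the left, these are bounded martingales of mean one.

**Lemma E.3.** *The following hold uniformly over long segments.*

1. $\|\nu-\mu\,\phi(x)\psi(yz)\|=O(n^{-4})$.
2. *For $0<\delta\le1$, the set $\{B>C\delta^{-2}\nu\}$ has $B$-measure $O(\delta+n^{-4})$.*
3. *If $k$ consecutive positions of $v$ are masked, the marginals of $B$ and $\nu$ on the other positions are at distance $o(1)$.*

*Proof.* Write $\simeq$ for equality up to a factor $1\pm O(n^{-5})$. By Eq. (1), $B\le C\mu$, and
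$$B(x)\simeq\mu(x)\phi(x),\qquad B(yz)\simeq\mu(yz)\psi(yz),\qquad B(y)\simeq\mu(y).$$
Define $\mu'(xvyz)=\mu(x)\,g(vy\mid x)\,\mu(z\mid y)$, with value zero if $\mu(y)=0$. Then
$$\nu\ge(1-O(n^{-5}))\,\mu'\,\phi(x)\psi(yz).\tag{4}$$

Summing Eq. (2) over positions shows that $\mu(x)g(vy\mid x)$ is within $O(n^{-4})$ of $\mu(xvy)$. It also shows that $\mu(z\mid y)$ and $\mu(z\mid xvy)$ are both within $O(n^{-4})$ of $g(z\mid y)$ on average. Hence $\|\mu-\mu'\|=O(n^{-4})$.

(1) By Eq. (1), the measure $\mu\,\phi(x)\psi(yz)$ has mass $1\pm O(n^{-5})$. The right side of Eq. (4) is within $O(n^{-4})$ of this measure. Since $\nu$ has mass one, the claim follows.

(2) The events $\phi(x)<\delta$ and $\psi(yz)<\delta$ each have $B$-measure at most $2\delta$. The event $\mu>2\mu'$ has $B$-measure at most $2C\|\mu-\mu'\|$. Outside these three events, Eq. (4) gives $B\le C\delta^{-2}\nu$.

(3) Let $l$ and $r$ be the parts to the left and right of the mask. By Eq. (1), the marginal of $B$ is $\simeq\mu(l)\mu(r)\phi(l)\psi(r)$. The marginal of $\mu\,\phi(x)\psi(yz)$ is $\simeq\mu(l)\mu(r)\phi(x)\psi(yz)$.

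Bounded martingales are Cauchy in $L^1$. So $\mathbb E|\phi(l)-\phi(x)|$ and $\mathbb E|\psi(r)-\psi(yz)|$ tend to zero as $k\to\infty$. The convergence is uniform because, up to time shifts, only finitely many such martingales occur. Part (1) finishes the proof. ∎

**Lemma E.4.** *For all $L\ge1$,*
$$p_n\{p_n>L\bar p_n\}\le C\big(L^{-1/(2m)}+n^{-4}\big).$$
*Moreover, $\mathbb E_I\|p_nT_I-\bar p_n\|=o(1)$.*

*Proof.* A skeleton has at most $m$ segments. So Lemma E.3(2) gives
$$B_\sigma\{B_\sigma>L\nu_\sigma/2\}\le C\big(L^{-1/(2m)}+n^{-4}\big).$$
The first claim follows from
$$p_n\{p_n>L\bar p_n\}\le2\sum_w\big(p_n-\tfrac L2\bar p_n\big)^+(w)\le2\sum_\sigma\omega_\sigma\sum_w\big(B_\sigma-\tfrac L2\nu_\sigma\big)^+(w).$$

For the second claim, call $(\sigma,I)$ good if every long segment contains a span of $I$, and no span of $I$ comes within $4k$ positions of $E_\sigma$. By Lemma E.1, with probability $1-o(1)$ every long segment contains $\Omega(n/\log^2n)$ spans. Only $O(1)$ spans are near $E_\sigma$. Each span is masked with probability $(\log^3n)/n$. Hence $(\sigma,I)$ is good with probability $1-o(1)$.

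For a good pair, $\nu_\sigma/G$ does not depend on $w_I$, so $\nu_\sigma T_I=\nu_\sigma$. By Lemma E.3(3) and independence of the segments, the marginals of $B_\sigma$ and $\nu_\sigma$ on $w_{-I}$ are at distance $o(1)$. Thus $\|B_\sigma T_I-\nu_\sigma\|=o(1)$. Averaging over $\sigma$ and $I$ proves the claim. ∎

The first claim gives
$$p_n(F)\le L\bar p_n(F)+C\big(L^{-1/(2m)}+n^{-4}\big)$$
for every set $F$. Choosing $L$ suitably, we obtain
$$\begin{aligned}\bar p_n(F)=o(1)&\ \Longrightarrow\ p_n(F)=o(1),\\ \bar p_n(F)=n^{-\omega(1)}&\ \Longrightarrow\ p_n(F)=O(n^{-4}).\end{aligned}\tag{5}$$

### E.3 The CoT-Free Model

**Lemma E.5.** *There is a CoT-free shallow LM $Q^*$ such that $Q_n^*\ge e^{-O(n\log n)}$ everywhere, and $Q_n^*\ge(1-O(1/\log n))\,\bar p_n$ outside a set of $\bar p_n$-measure $n^{-\omega(1)}$. In particular, $\|Q^*_n-\bar p_n\|=o(1)$.*

*Proof.* Draw $\sigma\sim\omega$ and then $w\sim\nu_\sigma$. For a prefix $u$ of length $t-1$ with $\bar p_n(u)>0$, let
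$$\gamma(a)=\Pr(t\in E_\sigma,\ w_t=a\mid w_{<t}=u).$$
Since $\nu_\sigma$ follows $G$ outside $E_\sigma$,
$$\bar p_n(a\mid u)=\gamma(a)+\Big(1-\sum_{a'}\gamma(a')\Big)G(a\mid u).$$

**Estimating $\gamma$.** Put
$$v_\sigma=\omega_\sigma\,\nu_\sigma(u)/G(u),\qquad v_\sigma^a=v_\sigma\,\nu_\sigma(a\mid u)\,1\{t\in E_\sigma\}.$$
Then $\gamma(a)=\sum_\sigma v^a_\sigma/\sum_\sigma v_\sigma$. The factors outside $E_\sigma$ cancel in $\nu_\sigma(u)/G(u)$. So $v_\sigma$ and $v^a_\sigma$ depend on only $O(\log n)$ symbols of $u$, at positions fixed by $\sigma$ and $t$.

Using table lookup, a circuit compares all pairs of skeletons and selects the first $\sigma^*$ that maximizes $v_\sigma$. It then writes the integers
$$\lfloor n^{m+5}v_\sigma^a/v_{\sigma^*}\rfloor\quad\text{and}\quad\lceil n^{m+5}v_\sigma/v_{\sigma^*}\rceil$$
in unary. The ratio of their sums over $\sigma$ lies in $[\gamma(a)-O(n^{-5}),\,\gamma(a)]$.

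Let $\eta=\log^{-4}n$. By Fact C.2, the circuit can estimate both sums within a factor $1\pm\eta/8$. A final lookup multiplies the ratio of the estimates by $1-\eta/2$ and rounds down to a multiple of $n^{-4}$. The result $\tilde\gamma(a)\ge0$ has $O(\log n)$ bits and satisfies
$$(1-\eta)\gamma(a)-n^{-3}\le\tilde\gamma(a)\le\gamma(a).$$
If all $v_\sigma$ vanish, set $\tilde\gamma=0$.

The circuit outputs $\tilde\gamma$ and the last $k$ symbols. The next-symbol distribution is
$$Q^*_n(a\mid u)=\frac{\tilde\gamma(a)+\big(1-\sum_{a'}\tilde\gamma(a')\big)G(a\mid u)+n^{-3}}{1+|\Sigma|n^{-3}} .$$
This gives $Q_n^*\ge e^{-O(n\log n)}$.

**Accumulated error.** Let $e_t=\Pr(t\in E_\sigma\mid w_{\le t})$, which equals $\gamma(w_t)/\bar p_n(w_t\mid w_{<t})$. Then
$$Q_n^*(w_t\mid w_{<t})\ge\frac{1-\eta e_t}{1+|\Sigma|n^{-3}}\;\bar p_n(w_t\mid w_{<t}).$$
Multiplying over $t$ gives
$$Q^*_n(w)\ge\Big(1-\eta\sum_te_t-|\Sigma|n^{-2}\Big)\bar p_n(w).$$

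Let $k'=\max_\sigma|E_\sigma|=O(\log n)$. Given any prefix, the expected sum of the later $e_t$ is the expected number of later positions in $E_\sigma$. It is therefore at most $k'$.

Since $e_t\le1$, Markov's inequality at successive crossing times gives
$$\Pr\Big(\sum_te_t>j(2k'+1)\Big)\le2^{-j}.$$
Taking $j=\lceil\log^2n\rceil$ finishes the proof. ∎

### E.4 Optimality and the Dichotomy

We drop the subscript $n$.

**Proof of Theorem 4.2.**

**Bounded divergence.** Lemmas E.4 and E.5 and Eq. (5) give
$$p\{p>LQ^*\}\le C\big(L^{-1/(2m)}+n^{-4}\big).$$
Also $\log(p/Q^*)=O(n\log n)$ from above. Integrating the tail, we get for every $L\ge1$
$$\mathrm{KL}(p\Vert Q^*)\le\mathbb E_p\log\min(L,\,p/Q^*)+CL^{-1/(2m)}+o(1).\tag{6}$$
Taking $L=1$ shows that $\mathrm{KL}(p\Vert Q^*)=O(1)$.

**Choosing a mask.** Let $Q$ satisfy the bound on CoT length, and let $\mathcal D$ be as in Theorem 3.1. The complement of $\mathcal D$ has $G$-measure at most $e^{-\log^3n}$. By Eqs. (3) and (5), $p(\mathcal D)=1-o(1)$.

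By Theorem 3.1 and Lemmas E.4 and E.5, some mask $I$ satisfies both
$$\sum_{w\in\mathcal D}(Q-QT_I)^+(w)=o(1)\qquad\text{and}\qquad\|pT_I-Q^*\|=o(1).$$
Fix this mask.

**Total variation.** On $\mathcal D$, use $(p-QT_I)^+\le(p-Q)^++(Q-QT_I)^+$. Outside $\mathcal D$, use $(p-QT_I)^+\le p$. Summing gives
$$\mathrm{TV}(p,QT_I)\le\mathrm{TV}(p,Q)+o(1).$$
Applying $T_I$ cannot increase distances, so $\mathrm{TV}(QT_I,pT_I)\le\mathrm{TV}(p,Q)$. The triangle inequality now gives $\mathrm{TV}(p,Q^*)\le2\,\mathrm{TV}(p,Q)+o(1)$.

**KL divergence.** Fix $L\ge1$ and define
$$\Phi=\frac1L+1_{\mathcal D}\cdot\min\Big(L,\frac{p}{pT_I}\Big),$$
where the ratio is zero if $p=0$. By the definition of $T_I$,
$$\sum_w(QT_I)(w)\frac{p(w)}{(pT_I)(w)}=\sum_{w:\,p(w)>0}Q(w_{-I})\,p(w_I\mid w_{-I})\le1 .$$
Hence $\mathbb E_Q\Phi\le1+1/L+o(1)$.

Let $\epsilon=\|pT_I-Q^*\|^{1/2}+1/n$. The set $\{pT_I>(1+\epsilon)Q^*\}$ has $Q^*$-measure at most $\epsilon$. By Lemma E.5 and Eq. (5), it has $p$-measure $o(1)$. On the rest of $\mathcal D$, we have $\Phi\ge\min(L,p/Q^*)/(1+\epsilon)$. Everywhere, $\Phi\ge1/L$. Therefore
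$$\mathbb E_p\log\Phi\ge\mathbb E_p\log\min(L,\,p/Q^*)-o(1).$$

Jensen's inequality gives $\mathrm{KL}(p\Vert Q)\ge\mathbb E_p\log\Phi-\log\mathbb E_Q\Phi$. Together with Eq. (6), this yields
$$\mathrm{KL}(p\Vert Q)\ge\mathrm{KL}(p\Vert Q^*)-CL^{-1/(2m)}-1/L-o(1).$$
Since $L$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 4.3.** Suppose $\mathrm{TV}(p,Q^*)\to0$. Then $p\{p>(1+\epsilon)Q^*\}\to0$ for every fixed $\epsilon>0$. By Eq. (6), $\mathrm{KL}(p\Vert Q^*)\to0$, which is case 1.

Otherwise, there is $\varepsilon>0$ with $\mathrm{TV}(p,Q^*)\ge3\varepsilon$ at infinitely many lengths. Theorem 4.2 then gives case 2. The two cases are exclusive by Pinsker's inequality. ∎

This proof also shows that $p$ needs no CoT if and only if $\|p_n-\bar p_n\|\to0$.

### E.5 Ergodic Automata

**Proof of Theorem 4.4.** Rescale the automaton as in App. E.1, so that $M=\sum_aM_a$ is stochastic with stationary law $\pi$. Normalize so that $\alpha\mathbf 1=\pi\beta=1$, where $\mathbf 1$ is the all-ones vector. This leaves $p_n$ unchanged. It multiplies $H(w)$ by a scalar and by fixed invertible diagonal matrices, which does not affect the condition.

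Define
$$f(w)=\alpha M_w\beta,\qquad\mu(w)=\pi M_w\mathbf 1,\qquad f^\circ(w)=\frac{(\alpha M_w\mathbf 1)(\pi M_w\beta)}{\mu(w)},$$
with $f^\circ(w)=0$ if $\mu(w)=0$. The total mass of $f$ on $\Sigma^n$ tends to one.

A skeleton is now a pair of end states $(q,q')$, and its probability tends to $\alpha_q\pi_{q'}\beta_{q'}$. In Lemma E.3(1), martingale convergence lets us replace $\phi(x)$ and $\psi(yz)$ by $\phi(w)$ and $\psi(w)$. Summing over $(q,q')$ gives
$$\sum_{|w|=n}|\bar p_n(w)-f^\circ(w)|\to0 .\tag{7}$$
So $p$ needs no CoT if and only if $\sum_{|w|=n}|f(w)-f^\circ(w)|\to0$.

**Necessity.** Suppose this sum tends to zero. Write $f^\circ=\mu\,\phi_\alpha\psi_\beta$, where
$$\phi_\alpha(w)=\alpha M_w\mathbf 1/\mu(w),\qquad \psi_\beta(w)=\pi M_w\beta/\mu(w).$$
These are bounded martingales as $w$ grows to the right and to the left, respectively. For fixed $x$, the ratio $\mu(xw)/\mu(w)$ is also a bounded martingale as $w$ grows to the right.

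For fixed $x$ and $y$, martingale convergence therefore gives
$$\sum_{|w|=n}\Big|f(xwy)-\frac{\mu(xw)\phi_\alpha(xw)\cdot\mu(wy)\psi_\beta(wy)}{\mu(w)}\Big|\to0 .$$
For each $w$, the subtracted terms form a matrix of rank at most one in $(x,y)$. Hence $\sum_{|w|=n}\mathrm{sv}_2(H(w))\to0$. On the other hand, $\sum_{|w|=n}\mathrm{sv}_1(H(w))\ge\sum_{|w|=n}f(w)\to1$. So the infimum is zero.

**Sufficiency.** Let $M'_w$ be the matrices of a minimal linear representation of $f$. Then $H(w)=UM'_wV$ for a fixed $U$ of full column rank and a fixed $V$ of full row rank (Berstel and Reutenauer, 2011, Ch. 2). So the singular values of $H(w)$ and $M'_w$ agree up to constant factors.

Put $\zeta(w)=\sqrt{\mathrm{sv}_1(M'_w)\,\mathrm{sv}_2(M'_w)}$. This function is submultiplicative. Every entry of $M_w$ is at most $\mu(w)/\min_q\pi_q$, so
$$\zeta(w)\le\mathrm{sv}_1(M'_w)\le C\mu(w).$$

Suppose the infimum is zero, and let $\epsilon>0$. There is a string $z$ with $\mu(z)>0$ and $\zeta(z)\le\epsilon\mu(z)$. Mark equally spaced windows of length $|z|$, so far apart that the error factor in Eq. (1) is at most $1/2$. The $\mu$-probability that none of the first $i-1$ windows contains $z$ is at most $(1-\mu(z)/2)^{i-1}$.

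If window $i$ is the first to contain $z$, write $w=uzv$ accordingly. Then $\zeta(w)\le C^2\epsilon\,\mu(u)\mu(z)\mu(v)$. The strings in which no window contains $z$ have vanishing $\mu$-measure. Hence
$$\sum_{|w|=n}\zeta(w)\le C^2\epsilon\,\mu(z)\sum_{i\ge1}(1-\mu(z)/2)^{i-1}+o(1)=2C^2\epsilon+o(1).$$
As $C$ does not depend on $\epsilon$, the sum tends to zero.

Finally, $\pi=\lim_j\alpha M^j$ lies in the span of the rows $\alpha M_x$ with $|x|<m$. Likewise, $\mathbf 1=\lim_jM^j\beta$ lies in the span of the columns $M_y\beta$ with $|y|<m$. So
$$\begin{pmatrix}\alpha M_w\beta&\alpha M_w\mathbf 1\\ \pi M_w\beta&\pi M_w\mathbf 1\end{pmatrix}$$
equals $H(w)$ multiplied by fixed matrices on both sides. Its determinant is $\mu(w)(f(w)-f^\circ(w))$, and this is at most $C\zeta(w)^2\le C\zeta(w)\mu(w)$ in absolute value. If $\mu(w)=0$, both $f(w)$ and $f^\circ(w)$ vanish. Therefore
$$\sum_{|w|=n}|f(w)-f^\circ(w)|\le C\sum_{|w|=n}\zeta(w)\to0 .\qquad∎$$
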